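# Proper Orthogonal Decomposition from Unscaled Columns: Sharp Error Bounds and Optimal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurate the leading $k$ modes of $c$ columns out of $n$ can be if the columns are not rescaled. Suppose the columns retain a fraction $\beta$ of the energy in every direction of the true dominant subspace. We prove that the squared error of their own leading $k$ modes is at most $1/\beta$ times the optimum, in both the spectral and Frobenius norms. This is the classical bound for projection onto all the sampled columns, so truncation costs nothing. In the spectral norm, it follows that unscaled columns have exactly the same worst-case error as the best method working in the span of $c$ columns. In the Frobenius norm, the best worst-case ratio is essentially $\min\{k,n/c\}$, whereas rescaled columns achieve $1+O(\sqrt{k/c})$. Finally, one round of norm based sampling followed by uniform sampling attains the ratio $n/c$, while norm based sampling alone can be unboundedly worse.

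## 1 Introduction

Proper orthogonal decomposition (POD) describes a set of snapshots by the leading left singular vectors of the snapshot matrix. A common shortcut is to pick some snapshots and compute the modes of the smaller matrix. The usual theory assumes that each picked column is rescaled to compensate for its probability of being picked. Charumathi, Ramakrishna and Vasudevan [1] found large errors in modes obtained this way and attributed them to the scale factors. Their iterative sampling and merging algorithm (ISMA) removes duplicate columns and leaves the rest unscaled. This suggests a question that, to our knowledge, has not been studied: *how accurate can the POD of unscaled columns be, even when the columns are chosen in the best possible way?*

Our notation is as follows. $A$ is a real $m\times n$ matrix of rank greater than $k$, with columns $a_i$ and singular values $\sigma_i$. Its truncated SVD is $A_k=U_k\Sigma_kV_k^T$, and $G=AA^T$. For a set $S$ of column indices, $A_S$ contains these columns of $A$ and $V_S$ contains the corresponding rows of $V_k$. The matrix $\tilde U$ contains the leading $\min\{k,\operatorname{rank}A_S\}$ left singular vectors of $A_S$. When singular values are tied, our bounds hold for every admissible choice. For $\xi\in\{2,F\}$ and $1\le k\le c<n$, define

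$$\rho_\xi(A,S)=\frac{\|A-\tilde U\tilde U^TA\|_\xi^2}{\|A-A_k\|_\xi^2},\qquad R_\xi(k,c,n)=\sup_A\ \min_{|S|\le c}\rho_\xi(A,S).$$

The supremum is over matrices with $n$ columns and any number of rows. The *retained fraction* of $S$ and its best guaranteed value are

$$\beta(S)=\lambda_{\min}(V_S^TV_S)=\min_{0\ne f\in\operatorname{span}U_k}\frac{\|A_S^Tf\|^2}{\|A^Tf\|^2},\qquad \beta_k(n,c)=\min_{V}\max_{|S|=c}\lambda_{\min}(V_S^TV_S),$$

where $V$ ranges over $n\times k$ matrices with orthonormal columns.

Column based methods with guarantees are of two types. The first rescales the columns and takes their SVD. It gives additive error bounds [2], and a squared Frobenius error within $1+O(\sqrt{k/c})$ of the optimum [3]. The second uses only the span of the columns and returns to $A$ to find a good subspace in it. It gives the factor $1+O(k/c)$ in the Frobenius norm and a factor of order $n/c$ in the spectral norm [4]. With exactly $k$ columns, the optimal Frobenius factor is $k+1$ [5]. The quantity $\beta_k(n,c)$ has been studied in [6–8], and Osinsky [9] related it to lower bounds for column approximation. Unweighted subsets have also been considered for regression and mean estimation [10, 11].

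In this paper, we first prove that $\rho_\xi(A,S)\le1/\beta(S)$ for every matrix and every subset. We then obtain the last row of Table 1 and show that the sampling strategy recommended in [1] attains the ratio $n/c$.

**Table 1.** Worst-case ratio of squared errors for the best choice of $c$ columns. Here $1/\beta_k(n,c)\sim n/c$ when $k/c\to0$.

| Modes computed from | Spectral norm | Frobenius norm |
|---|---|---|
| Span of the columns, using $A$ again | $1/\beta_k(n,c)$ | $1+O(k/c)$ |
| SVD of rescaled columns | $1/\beta_k(n,c)$ | $1+O(\sqrt{k/c})$ |
| SVD of unscaled columns | $1/\beta_k(n,c)$ | between $\min\{k,n/c\}$ and $\min\{k+1,1/\beta_k(n,c)\}$ |

Section 2 explains why existing bounds do not settle the question. Section 3 derives the error bound. Section 4 contains the worst-case results and compares sampling strategies, and Section 5 concludes.

## 2 Existing error bounds and motivation

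For norm based sampling with rescaling, Drineas, Kannan and Mahoney [2] show that a number of columns independent of $n$ suffices, with high probability, for

$$\|A-\tilde U\tilde U^TA\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2. \tag{1}$$

ISMA takes its batch size from this result. However, the proof of (1) needs the sampled Gram matrix to be an unbiased estimate of $G$, and this is lost without scaling.

The classical bound that needs no scaling (see [4, 9, 12]) is

$$\|A-A_SA_S^+A\|_\xi^2\le\|A-A_k\|_\xi^2/\beta(S). \tag{2}$$

It concerns all $c$ sampled directions. To adapt it to the leading $k$, take $Z$ with rows supported on $S$, $V_k^TZ=I$ and $\|Z\|_2^2=1/\beta(S)$. With $Q=I-\tilde U\tilde U^T$,

$$QA=Q(A-A_k)(I-ZV_k^T)+QAZV_k^T .$$

The triangle inequality then gives $\rho_\xi\le4/\beta(S)$. This bound does not approach one even when nearly all columns are sampled, which is common in the experiments of [1].

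The constant cannot be removed by showing that the leading right singular vectors of $A_S$ stay close to $V_k$. Discarding columns can reorder the singular values, and then one of these vectors can be orthogonal to $V_k$. We therefore need a different argument.

## 3 Error analysis for unscaled columns

We work with any matrix $0\preceq H\preceq G$. The main case is $H=A_SA_S^T$ with $\beta=\beta(S)$. The hypothesis below concerns only a $k$-dimensional subspace, and is much weaker than $H\succeq\beta G$.

**Theorem 1.** *Let $0\preceq H\preceq G$ and $\beta>0$. Suppose that $f^THf\ge\beta f^TGf$ for all $f\in\mathcal U=\operatorname{span}U_k$. Let $\tilde{\mathcal U}$ be spanned by $k$ leading eigenvectors of $H$, and let $Q$ be the orthogonal projector onto $\tilde{\mathcal U}^\perp$. Then*

$$\|QA\|_F^2\le\frac{\|A-A_k\|_F^2}{\beta},\qquad\|QA\|_2^2\le\frac{\|A-A_k\|_2^2}{\beta}.$$

We use the following standard facts.

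1. If $0\preceq H\preceq G$, then $\lambda_i(H)\le\lambda_i(G)$ for every $i$.
2. For two $k$-dimensional subspaces $\mathcal U,\tilde{\mathcal U}$, principal vectors [13] give mutually orthogonal planes with the following properties. Each plane has an orthonormal basis $f_i\in\mathcal U$, $t_i\in\mathcal U^\perp$, and another orthonormal basis $\tilde f_i\in\tilde{\mathcal U}$, $q_i\in\tilde{\mathcal U}^\perp$. On the orthogonal complement of these planes, the projectors onto $\mathcal U$ and $\tilde{\mathcal U}$ agree.

### 3.1 Frobenius norm

Fix one of the planes and drop the index $i$. Let $G'$ and $H'$ be the compressions of $G$ and $H$ to it. Since $\mathcal U$ is invariant under $G$, we have $G'=\operatorname{diag}(\lambda,\nu)$ in the basis $f,t$, with $\lambda>0$. Since $\tilde{\mathcal U}$ is a leading eigenspace of $H$, we have $H'=\operatorname{diag}(h,h')$ in the basis $\tilde f,q$, with $h\ge h'\ge0$. Hence

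$$h\ge f^THf\ge\beta\lambda .$$

Also, $G'\succeq H'\succeq h\tilde f\tilde f^T$. Evaluating a determinant in the basis $\tilde f,q$ gives

$$0\le\det(G'-h\tilde f\tilde f^T)=\lambda\nu-h\,q^TGq .$$

Therefore, in every plane,

$$q_i^TGq_i\le t_i^TGt_i/\beta. \tag{3}$$

Let $\tau_0\ge0$ be the trace of the compression of $G$ to $\mathcal U^\perp\cap\tilde{\mathcal U}^\perp$. Then

$$\|QA\|_F^2=\tau_0+\sum_iq_i^TGq_i,\qquad\|A-A_k\|_F^2=\tau_0+\sum_it_i^TGt_i .$$

Since $\beta\le1$, summing (3) proves the Frobenius bound. ∎

### 3.2 Spectral norm

Scale so that $\sigma_{k+1}=1$. Both sides of the bound depend on $A$ only through $G$, so we may replace $A$ by $[\,H^{1/2}\ \ (G-H)^{1/2}\,]$. Then $H=APA^T$ for an orthogonal projector $P$.

Put $V_k=A^TU_k\Sigma_k^{-1}$, $\mathcal V=\operatorname{span}V_k$ and $\Pi=V_kV_k^T$. The hypothesis becomes $\|Pv\|^2\ge\beta\|v\|^2$ for $v\in\mathcal V$. Define

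$$M=V_k(\Sigma_k^2-I)V_k^T\succeq0,\qquad D=I+M-A^TA .$$

Since $D=(I-\Pi)-(A-A_k)^T(A-A_k)$, we have $0\preceq D\preceq I-\Pi$.

*Step 1: two consequences of the hypothesis.* We have $\|\Pi(I-P)\|_2^2=\|(I-P)\Pi\|_2^2\le1-\beta$. Hence

$$\beta\|e\|^2\le\|(I-\Pi)e\|^2\qquad\text{whenever }Pe=0. \tag{4}$$

If $w=Pv$ with $0\ne v\in\mathcal V$, then $\|\Pi w\|\ge v^Tw/\|v\|=\|w\|^2/\|v\|\ge\sqrt\beta\,\|w\|$. Hence

$$w^TDw\le(1-\beta)\|w\|^2\qquad\text{for }w\in P\mathcal V. \tag{5}$$

*Step 2: the discarded right singular vectors.* Let $\mathcal P=PA^T\tilde{\mathcal U}^\perp$. We claim that

$$p^TMp\le(1-\beta)\|p\|^2\qquad\text{for }p\in\mathcal P. \tag{6}$$

Write $p=PA^Tq$ with $q\in\tilde{\mathcal U}^\perp$. Then $PA^TAp=PA^THq\in\mathcal P$. By fact 1, the eigenvalues of $H$ on $\tilde{\mathcal U}^\perp$ lie in $[0,1]$. Thus

$$\|Ap\|^2=\|Hq\|^2\le q^THq=\|p\|^2.$$

Let $\mu$ be the largest value of $x^TMx$ over unit vectors in $\mathcal P$, attained at $x$. If $\mathcal P=\{0\}$ or $\mu=0$, there is nothing to prove. Otherwise, set

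$$w=PMx\in P\mathcal V,\qquad g=x-PA^TAx\in\mathcal P,\qquad\eta=x^Tg\ge0 .$$

The vector $x$ is an eigenvector of the compression of $M$ to $\mathcal P$, and $\mathcal P$ lies in the range of $P$. So the orthogonal projection of $w$ onto $\mathcal P$ is $\mu x$. In particular, $\|w\|^2\ge\mu^2$ and $w^Tg=\mu\eta$. Since $PDx=w+g$,

$$w^TDx=\|w\|^2+\mu\eta,\qquad x^TDx=\mu+\eta .$$

The Cauchy–Schwarz inequality for $D$ and (5) give

$$(\|w\|^2+\mu\eta)^2\le(1-\beta)\|w\|^2(\mu+\eta).$$

The number $\|w\|^2+\mu\eta$ is at least $\|w\|^2$ and also at least $\mu(\mu+\eta)$. The left side is therefore at least $\mu\|w\|^2(\mu+\eta)$. Hence $\mu\le1-\beta$, which is (6).

*Step 3: the error.* Let $q\in\tilde{\mathcal U}^\perp$ be a unit vector. Put

$$p=PA^Tq,\qquad e=(I-P)A^Tq,\qquad q_1=U_kU_k^Tq.$$

We have $(I-\Pi)e=(A-A_k)^Tq-(I-\Pi)p$ and $q^T(A-A_k)p=\|p\|^2-q_1^TA_kp$. Therefore

$$\begin{aligned}
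\|(I-\Pi)e\|^2&=\|(A-A_k)^Tq\|^2-\|p\|^2-\|\Pi p\|^2+2q_1^TA_kp\\
&\le(1-\|q_1\|^2)-\|p\|^2-\|\Pi p\|^2+\|q_1\|^2+\|A_kp\|^2\\
&=1-\|p\|^2+p^TMp\\
&\le1-\beta\|p\|^2,
\end{aligned}$$

where the last line uses (6). By (4), $\beta\|A^Tq\|^2=\beta\|p\|^2+\beta\|e\|^2\le1$. This proves the spectral bound. ∎

### 3.3 Merging operations and quality of the subspace

Theorem 1 has three further consequences.

1. **Principal angles.** If $\phi$ is the principal angle in one of the planes, (3) reads $\lambda\sin^2\phi+\nu\cos^2\phi\le\nu/\beta$. Here $\lambda\ge\sigma_k^2$ and $\nu\le\sigma_{k+1}^2$. When $\sigma_k>\sigma_{k+1}$, every principal angle therefore satisfies
$$\sin^2\phi\le\Big(\frac1\beta-1\Big)\frac{\sigma_{k+1}^2}{\sigma_k^2-\sigma_{k+1}^2}.$$

2. **Merge and truncate operations.** The column sampling version of ISMA merges batches and truncates to rank $r\ge k$. As in [14], a merge adds Gram matrices and a truncation subtracts a positive semidefinite matrix. Let $\Delta$ be the sum, over all truncations, of the square of the largest discarded singular value. The final Gram matrix satisfies $H\succeq0$ and $A_SA_S^T-\Delta I\preceq H\preceq A_SA_S^T$. Theorem 1 applies with $\beta=\beta(S)-\Delta/\sigma_k^2$ whenever this is positive.

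3. **Nyström approximation.** Let $K=A^TA$, $C=A^TA_S$ and $W=A_S^TA_S$. The rank-restricted Nyström approximation [15] is $CW_k^+C^T=A^T\tilde U\tilde U^TA$. Its error is thus at most $1/\beta(S)$ times the best rank-$k$ error of $K$, in both the spectral and trace norms.

## 4 Results

We first record the size of $\beta_k(n,c)$. With $N=k(k+1)/2+1$,

$$\frac{c-N}{n}\le\beta_k(n,c)\le\frac{c-k+1}{n-k+1},\qquad\beta_1(n,c)=\frac cn. \tag{7}$$

For the upper bound, take $V$ to be the direct sum of $I_{k-1}$ and a constant unit vector. For $k=1$, the $c$ entries of largest magnitude attain this bound.

For the lower bound, let $v_i^T$ be the rows of $V$, and suppose $b=(c-N)/n>0$. The polytope

$$\Big\{w\in[0,1]^n:\ \sum_i w_iv_iv_i^T=bI,\ \ \sum_i w_i=bn\Big\}$$

contains the constant vector with entries $b$. A vertex has at most $N$ fractional coordinates, so its support $S$ has size at most $bn+N=c$. Moreover, $V_S^TV_S\succeq bI$.

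For growing $k$ we use the theorem of Xie and Xu [8], with no fixed block. It states that

$$\beta_k(n,c)\ge\frac{\big(\sqrt{(c+1)(n-k)}-\sqrt{k(n-c-1)}\big)^2}{n^2},$$

and hence

$$\beta_k(n,c)\ge\frac cn\Big(1-\sqrt{k/c}\Big)^3. \tag{8}$$

### 4.1 Best subset in the spectral norm

**Theorem 2.** *For all $1\le k\le c<n$,*

$$R_2(k,c,n)=1/\beta_k(n,c).$$

*No method whose modes lie in the span of $c$ columns has a smaller worst-case ratio, whatever scaling or number of modes it uses.*

*Proof.* The upper bound is Theorem 1. The lower bound uses the type of example in [4, 9]. Let $V$ attain $\beta_k(n,c)$, and for $T>1$ put

$$A=\sqrt T\,VV^T+(I-VV^T).$$

Then $\|A-A_k\|_2=1$. Given $|S|\le c$, choose a unit vector $y$ supported outside $S$ with $\|V^Ty\|^2=1-\beta(S)$. Such a vector exists because $V_{S^c}^TV_{S^c}=I-V_S^TV_S$. The vector $q=A^{-1}y$ is orthogonal to every column in $S$, and

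$$\frac{\|A^Tq\|^2}{\|q\|^2}=\frac1{\beta(S)+(1-\beta(S))/T}\ge\frac1{\beta_k(n,c)+1/T}.$$

Let $T\to\infty$. ∎

In particular, $R_2(1,c,n)=n/c$ exactly, and $R_2\sim n/c$ whenever $k/c\to0$.

### 4.2 Best subset in the Frobenius norm

**Theorem 3.** *Let $t_0=(c-k)/(n-k)$. Then*

$$(k+1)\frac{1+kt_0^2}{(1+kt_0)^2}\le R_F(k,c,n)\le\min\Big\{k+1,\frac1{\beta_k(n,c)}\Big\}. \tag{9}$$

*If $c>k$, then for every $2\le j\le k$,*

$$R_F(k,c,n)\ge\min\Big\{j,\frac1{\beta_{k-j+1}(n-j,c-j)}\Big\}. \tag{10}$$

*In particular, $R_F(k,c,n)\ge\min\{k,n/c\}$ for all $k\le c<n$.*

*Proof.* Every matrix has $k$ columns whose span gives squared Frobenius error at most $(k+1)\|A-A_k\|_F^2$ [5]. The modes of $k$ columns span those columns. Together with Theorem 1, this gives the upper bound.

Both lower bounds build on the nearly dependent columns that make the factor $k+1$ sharp. Let $z=\mathbf 1/\sqrt j\in\mathbb R^j$, let $T>1$, and put

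$$B_j=\sqrt T\,(I-zz^T)+zz^T.$$

This matrix has $j-1$ singular values $\sqrt T$ and one singular value $1$. The vector $q=B_j^{-1}e_i$ is orthogonal to every column except the $i$th, and

$$\frac{\|B_jq\|^2}{\|q\|^2}\ge\frac1{1/j+1/T}. \tag{11}$$

*Proof of (10).* Let $k'=k-j+1$, and let $Y$ attain $b=\beta_{k'}(n-j,c-j)$. By (7), $b<1$. Choose $1<\kappa<1/b$ and $T\ge\kappa$, and put

$$A=B_j\oplus\sqrt\kappa\,Y^T .$$

This matrix has $k+1$ rows, and $\|A-A_k\|_F^2=1$. There are two cases for a set $S$ with $|S|\le c$.

- If $S$ omits a column of $B_j$, then (11) gives $\rho_F\ge(1/j+1/T)^{-1}$.
- If $S$ contains all columns of $B_j$, it has at most $c-j$ others. The first diagonal block of $A_SA_S^T$ has smallest eigenvalue $1$. The second has smallest eigenvalue at most $\kappa b<1$. The modes therefore miss a direction in the second block, on which $G=\kappa I$. Hence $\rho_F\ge\kappa$.

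Letting $T\to\infty$ and $\kappa\to1/b$ proves (10).

*Proof of the lower bound in (9).* Let $B=B_{k+1}$. Form $A$ by replacing the last column of $B$ with $n-k$ copies, each divided by $\sqrt{n-k}$. Then $G=B^2$ and $\|A-A_k\|_F^2=1$.

If $S$ omits one of the first $k$ columns, or all the copies, then (11) gives $\rho_F\ge k+1-o(1)$ as $T\to\infty$. Otherwise,

$$A_SA_S^T=BWB,\qquad W=\operatorname{diag}(1,\dots,1,t),\qquad0<t\le t_0 .$$

Let $(h,q)$ be the smallest eigenpair of $BWB$, with $\|q\|=1$. As $T\to\infty$, we have $B^{-1}\to zz^T$. Applying this to $(BWB)^{-1}$ shows that $q\to z$ up to sign and $h\to1/(z^TW^{-1}z)$. Since $Bq=hW^{-1}B^{-1}q$,

$$\rho_F=\|Bq\|^2\to\frac{\|W^{-1}z\|^2}{(z^TW^{-1}z)^2}=(k+1)\frac{1+kt^2}{(1+kt)^2}.$$

The last expression decreases on $[0,1]$ from the value $k+1$. There are finitely many subsets, so the bound follows.

For the final assertion, take $j=k$ in (10) and use $1/t_0\ge n/c$. The case $c=k$ follows from (9), and the case $k=1$ is trivial. ∎

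Combining Theorems 2 and 3 with (7) and (8) gives the asymptotic answer.

**Corollary 4.** *Fix $k$, and let $n\to\infty$ with $c/n\to\alpha$.*

- *If $\alpha>0$, then $R_2\to1/\alpha$.*
- *If $\alpha\ge1/k$, then $R_F\to1/\alpha$.*
- *If $\alpha<1/k$, then $k\le R_F\le k+1$ for large $n$. If $\alpha=0$, then $R_F\to k+1$.*

*If instead $k\to\infty$ and $k/c\to0$, then $R_F\sim\min\{k,n/c\}$.*

Three points are worth noting.

1. In the worst case, $o(n)$ unscaled columns are asymptotically no better than $k$ columns. For $k\ge2$, a ratio close to one requires nearly all the columns.

2. The additive bound (1) also fails without scaling. Let $2\le k<c\le n/2$, and take $j=k$, $\kappa=3/2$ and $T=6$ in the proof of (10). Every subset has excess error at least $1/2$, while $\|A\|_F^2\le6k$. No choice of columns satisfies (1) with $\epsilon<1/(12k)$.

3. ISMA can end with another pass over $A$ that extracts $k$ modes from $r>k$ retained ones. The lower bounds in Theorem 3 do not cover this step, but it does not in general remove the loss. Take $r$ orthonormal columns and, in $k$ further orthogonal directions, groups of equal short columns of total energy $\kappa>1$ each. Suppose $S$ contains the unit columns and less than a fraction $1/\kappa$ of each group. Then the $r$ retained modes span the unit columns, and the refined Frobenius ratio is $1+(k/r)(\kappa-1)$.

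### 4.3 Sampling strategies

The subsets used for the upper bounds above depend on $V_k$. We now consider two strategies from [1] that use only column norms, each run until $c$ distinct columns are held.

- **UNF** makes $c_0$ independent draws with probabilities $p_i=\|a_i\|^2/\|A\|_F^2$ and removes duplicates. It then adds columns uniformly from those remaining.
- **L2N** draws every new column from those remaining, with probability proportional to its squared norm.

The two had similar accuracy in the experiments of [1], and UNF was preferred for its lower cost. Their worst cases are very different.

**Theorem 5.** *Let $s=\|A\|_F^2/\sigma_k^2$ and $0<\epsilon,\delta\le1/4$. Put*

$$\theta=\frac{\epsilon^2}{4\log(k/\delta)},\qquad L=\frac1\theta\log\frac k{\theta\delta}.$$

*If $2sL\le c_0\le\epsilon c$, then with probability at least $1-4\delta$ the set chosen by UNF satisfies*

$$\rho_2(A,S),\ \rho_F(A,S)\le\frac1{1-3\epsilon}\cdot\frac nc .$$

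*Proof.* Let $v_i^T$ be the rows of $V_k$ and $\ell_i=\|v_i\|^2$. Then $\sum_i\ell_i=k$ and $\ell_i\le\|a_i\|^2/\sigma_k^2=sp_i$.

Generate the first phase from an infinite sequence of independent draws. Generate the second by scanning an independent uniform permutation and skipping columns already held. Then $S$ contains the first $c-c_0\ge(1-\epsilon)c$ entries of the permutation.

Put $\alpha=(1-2\epsilon)c/n$, and take independent variables $N_0\sim\mathrm{Poisson}(c_0/2)$ and $N_1\sim\mathrm{Binomial}(n,\alpha)$. Let $S'$ consist of the first $N_0$ draws and the first $N_1$ entries of the permutation. Scalar Chernoff bounds give

$$\Pr(S'\not\subseteq S)\le e^{-c_0/6}+e^{-\epsilon^2c/2}\le2\delta .$$

The events $i\in S'$ are independent, with probabilities

$$\pi_i=1-(1-\alpha)e^{-c_0p_i/2}\ge\max\{\alpha,\ 1-e^{-L\ell_i}\}.$$

At most $k/\theta$ indices have $\ell_i>\theta$. All of them belong to $S'$, except with probability at most $(k/\theta)e^{-L\theta}=\delta$. Define

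$$X=\sum_{\ell_i>\theta}v_iv_i^T+\sum_{\ell_i\le\theta}\frac{\mathbf 1_{\{i\in S'\}}}{\pi_i}v_iv_i^T,\qquad\mathbb EX=I .$$

Since $x/(1-e^{-x})\le1+x$, each random term has norm at most $\ell_i+1/L\le2\theta$. The deterministic terms can be split into pieces with the same bound.

The matrix Chernoff inequality [16] states that a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $B$ and with total mean $I$, has smallest eigenvalue below $1-\epsilon$ with probability at most $ke^{-\epsilon^2/(2B)}$. For $B=2\theta$ this equals $\delta$.

Outside the exceptional events, $V_S^TV_S\succeq\alpha X\succeq(1-3\epsilon)(c/n)I$. Theorem 1 completes the proof. ∎

For fixed $k$, the matrices that establish the lower bound $n/c$, up to any fixed relative accuracy, can be chosen with $s$ bounded independently of $n$. This follows by taking $T\ge n$ in Theorem 2 and a sufficiently large constant $T$ in (10). Thus, when $c/n\to\alpha>0$ and $s=o(n)$, UNF is asymptotically optimal in the worst case among all unscaled selection rules. This holds in the spectral norm for every such $\alpha$, and in the Frobenius norm for $\alpha\ge1/k$.

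Neither phase is sufficient alone. Uniform sampling misses a single arbitrarily large column with probability $1-c/n$. For L2N we have the following.

**Proposition 6.** *Let $k=1$, let $n\ge32$ be divisible by four, and let $c=n/4$. There is a matrix with $s=O(\sqrt n)$ on which L2N has $\rho_2=\sqrt{n/8}$ with probability at least $3/4$.*

*Proof.* Let $N=n/2$ and $d=1/(2\sqrt N)$. Take $N$ orthonormal columns and $N$ copies of $\sqrt d\,u$, where $u$ is a unit vector orthogonal to them. Then $\sigma_1^2=\sqrt N/2$, $\sigma_2=1$ and $s=1+2\sqrt N$.

At least $N/2$ unit columns remain at every step, so each step picks a short column with probability at most $2d$. The expected sampled energy along $u$ is therefore at most $c\cdot2d\cdot d=1/4$. By Markov's inequality, this energy is less than one with probability at least $3/4$.

In that event, fewer than $1/d\le c$ short columns are sampled, so $S$ contains a unit column. The leading mode is then orthogonal to $u$, and $\rho_2=\sigma_1^2=\sqrt{n/8}$. ∎

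On the same matrices, Theorem 5 gives UNF a ratio of at most $4+o(1)$ with probability tending to one.

## 5 Conclusion

We showed that the leading $k$ modes of unscaled columns satisfy the classical column subset bound with no loss from truncation. In the spectral norm, omitting the scale factors therefore costs nothing in the worst case. In the Frobenius norm, it replaces a ratio close to one by essentially $\min\{k,n/c\}$, however the columns are chosen. A round of norm based sampling followed by uniform sampling attains the ratio $n/c$ using only the column norms.

For fixed $k$ and $0<\alpha<1/k$, we have located the Frobenius ratio between $k$ and $k+1$ but have not found its exact limit. Our sampling results concern a fixed number of columns and do not analyse the stopping rule of ISMA.
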